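# The Price of Out-of-Date Information in Fog Computing for Selfish Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devices that share computation under a tit-for-tat rule learn about one another only after signaling delays. Lyu et al. showed that energy within $1/V$ of the optimum is attainable with backlog $O((1+\delta)V)$, where $\delta$ is the largest delay. This paper determines the smallest possible sum of backlog and tit-for-tat imbalance, up to a factor $O(\log V)$ and an additive constant, for each network and each matrix of delays. We assume bounded i.i.d. states and a Slater-type condition. The lower bound also requires that devices have independent states and that the delays apply to all information passing between them. Constants may depend on the network, but not on $V$ or the delays. The upper bound is attained by a distributed online algorithm that knows the delays but not the state distribution. It is $O(V)$ however large the delays are. For a two-device network we obtain the exact order jointly in $V$ and $\delta$, which shows that the logarithmic factor in the upper bound cannot be removed.

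**Index Terms**—Fog computing, tit-for-tat, out-of-date information, energy–backlog tradeoff, lower bounds.

## I. INTRODUCTION

In fog computing, a device can save energy by sending tasks to peers with cheaper processors. Selfish peers take part only if their help is returned. The network must therefore keep both the data backlog and the imbalance of help small.

Signaling delays make this difficult. A fluctuation at one device can be corrected at once by that device, possibly at a high cost. It can also be corrected later by a distant device, possibly for free. The best choice depends on the resources, the delays and the energy target.

Lyu, Ni, Tian, Liu, Wang, Giannakis and Paulraj [1] formulated this problem and applied the drift-plus-penalty method [2]. Their main result [1, Theorem 3 and (36)–(37)] adds a term proportional to the maximum delay $\delta$ to the drift constant. To certify an energy gap of $1/V$, it thus needs a backlog allowance of order $(1+\delta)V$. No converse is given.

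Better tradeoffs are known when information is fresh. Berry and Gallager [3] and Neely [4] established square-root and logarithmic laws for wireless links and downlinks. Assuming a unique Lagrange multiplier and allowing a small fraction of packets to be dropped, Huang and Neely [5] obtained backlog $O(\log^2V)$ for locally polyhedral duals and $O(\sqrt V\log^2V)$ for locally smooth ones. Learning-based variants appear in [6], [7].

Stale feedback is known to preserve asymptotic optimality in several network models [8]–[10], and to be asymptotically negligible in smooth stochastic optimization without queues [11]. The tension between fresh local and stale global information is also studied in [12]. For a single lost-sales inventory, constant orders become nearly optimal as the lead time grows [13]. We know of no earlier work that gives nearly matching backlog bounds for a general multi-hop network as a joint function of the energy gap and the delays.

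This paper gives such bounds for the model of [1], with bounded i.i.d. states and a Slater-type condition. Let $B^*$ be the least time-average backlog plus imbalance at energy gap $1/V$. Our contributions are as follows.

- We define an index $\bar\Lambda$ that compares each device's fluctuations with the cheap corrections available within each delay of it. For independent devices, $B^*$ is at least of order $\bar\Lambda$, less a constant (Theorem 1).
- We give a distributed online algorithm showing that $B^*=O(\bar\Lambda\log(e+V/\bar\Lambda))$, uniformly in the delays (Theorems 2 and 3).
- It follows that $B^*=O(V)$ for all delays. For independent devices, $B^*=O((1+B_0^*)\log V+\sqrt{\delta\log V})$, where $B_0^*$ is the optimum without delays (Corollary 1).
- We find the exact order of $B^*$ in a two-device network (Theorem 4).

The improvement concerns long-run averages and their dependence on $V$ and the delays. The constants depend on the network size, and our algorithm needs more computation than that of [1].

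Section II describes the model. Section III proves the lower bound, and Section IV presents and analyzes the algorithm. Section V treats the two-device network, and Section VI concludes.

## II. SYSTEM MODEL

We use the network of [1] with unit slots and devices $\mathcal N=\{1,\dots,N\}$, $N\ge2$. The state $\omega_i(t)$ of device $i$ consists of its arrivals $A_i$, its available CPU cycles $F_i$, and the capacities $C_{ij}$ and per-bit energies $\epsilon_{ij}$ of its outgoing links. An inactive link has zero capacity. The vector $\omega(t)$ is i.i.d. over slots, with known bounds and an unknown distribution.

A CPU cycle at device $i$ costs $\epsilon_i$. A task bit of device $s$ needs $\rho_s$ cycles and yields $\xi_s$ result bits. For each owner $s$, device $i$ chooses nonnegative cycles $f_i^{(s)}$, task transfers $b_{ij}^{(s)}$ and result transfers $d_{ij}^{(s)}$, subject to
$$\sum_sf_i^{(s)}\le F_i,\qquad \sum_s\big(b_{ij}^{(s)}+d_{ij}^{(s)}\big)\le C_{ij}.$$
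It thereby spends $E_i^{(s)}=\epsilon_if_i^{(s)}+\sum_j\epsilon_{ij}(b_{ij}^{(s)}+d_{ij}^{(s)})$ on behalf of $s$. The total energy is $E(t)=\sum_{i,s}E_i^{(s)}(t)$.

The task queues, result queues and imbalances start at zero and evolve as
$$
\begin{aligned}
Q_i^{(s)}(t+1)&=\Big[Q_i^{(s)}(t)-f_i^{(s)}/\rho_s-\sum_jb_{ij}^{(s)}\Big]^++\sum_jb_{ji}^{(s)}+A_i1_{\{s=i\}},\\
D_i^{(s)}(t+1)&=\Big[D_i^{(s)}(t)-\sum_jd_{ij}^{(s)}\Big]^++\sum_jd_{ji}^{(s)}+\xi_sf_i^{(s)}/\rho_s\quad(s\ne i),\\
Z_i(t+1)&=Z_i(t)+\sum_{j\neq i}\big(E_j^{(i)}-E_i^{(j)}\big).
\end{aligned}\tag{1}
$$
The queue recursions are inequalities in [1]. We take them with equality, which is the usual convention that unused allocations carry null bits [5]. The number of real bits is no larger.

The vector $X=(Q,D,Z)$ lies in the space $\mathbb X=\{X:\sum_iZ_i=0\}$, of dimension $\nu=2N^2-1$. We write $|\cdot|$ for the Euclidean norm. The vector $\mathbf 1$ equals one on the queue coordinates and zero on $Z$.

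To linearize (1), let $P$ be at least one more than the largest possible inflow or outflow of a queue in a slot. We include in the action $x_i$ of device $i$ a free *padding* in $[0,P]$ for every queue in the network. Padding is bookkeeping and does not affect (1).

Let $a_i(x)\in\mathbb X$ be the net change in $X$ caused by the arrivals and allocations of device $i$ when $[\cdot]^+$ is ignored, plus its padding. It depends only on $(\omega_i,x_i)$ and is affine in $x_i$. Let $\Theta\ge P$ bound both $\sum_i|a_i|$ and $E(t)$. Two facts follow from (1).

- **(F1)** If one device pads every queue by its shortfall $(\text{outflow}-\text{backlog})^+$ and the others pad nothing, then $X(t+1)-X(t)=\sum_ia_i$.
- **(F2)** For any padding, this identity holds on the $Z$ coordinates, and each queue coordinate $c$ obeys $X_c(t+1)\le\max\{X_c(t)+\sum_ia_{i,c},\Theta\}$.

Information needs $\tau_{il}\in\{0,1,2,\dots\}$ slots to travel from $i$ to $l$. We take $\tau_{ii}=0$ and, since messages can be relayed, $\tau_{il}\le\tau_{ij}+\tau_{jl}$. Put $\delta=\max_{i,l}\tau_{il}$.

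A policy is *$\tau$-admissible* if the allocations of each device $l$ in slot $t$ depend only on $\{\omega_i(t'):i\in\mathcal N,\ t'\le t-\tau_{il}\}$ and an independent common random seed. This is a delayed sharing pattern in the sense of [14].

Our upper bounds require only that messages arrive within these delays. They therefore apply in the setting of [1], without its instantaneous reports of neighboring backlogs. To apply the lower bound to a protocol, $\tau_{il}$ must describe the fastest route for any information, including backlog reports and the data itself.

## III. LIMITS IMPOSED BY OUT-OF-DATE INFORMATION

### A. Problem Statement

Write $\overline Y=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EY(t)$. For $V\ge2$, define
$$B^*(V,\tau)=\inf\Big\{\overline{\|X\|_1}:\ \text{the policy is $\tau$-admissible and }\overline E\le E^{\rm opt}+1/V\Big\},$$
where $E^{\rm opt}$ is the optimal energy specified below.

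Since $X$ has bounded increments, $\overline{\|X\|_1}<\infty$ implies $\mathbb E|X(T)|=o(T)$. Both the stability constraint and the tit-for-tat constraint of [1] then hold.

A *rule* $x$ assigns to each device an action $x_i(\omega_i)$. Let $g(x)$ be its mean energy, $m_i(x)=\mathbb Ea_i(x)$ and $m(x)=\sum_im_i(x)$. Any random feasible action has the same means as a rule, obtained by conditioning each $x_i$ on $\omega_i$. The attainable means of each device form a convex set, which is compact by weak compactness in $L^2$.

**Assumption 1.** The set $\{m(x)\}$ contains a ball in $\mathbb X$ of radius $r_0>0$ about the origin.

This follows from the Slater condition of [1] whenever $\epsilon_i\mathbb EF_i>0$ for all $i$. A Slater rule has negative drift in every queue and zero drift in $Z$, so padding it reaches all small vectors with $Z=0$. Letting $i$ compute for $s$ moves imbalance from $Z_i$ to $Z_s$. The convex cone generated by $\{m(x)\}$ is therefore $\mathbb X$. Assumption 1 is in force throughout.

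Fix a rule $x^0$ attaining $E^{\rm opt}=\min\{g(x):m(x)=0\}$. By (F1) and time averaging, no policy satisfying the constraints of [1] uses less energy, even offline. By Assumption 1 and convexity, there is a multiplier $\lambda$ such that
$$R(x):=g(x)+\lambda\cdot m(x)-E^{\rm opt}\ge0\quad\text{for every rule }x.\tag2$$

Below, $c$ and $C$ denote positive constants that depend only on the network and its state distribution. Constants $K$ may also depend on $V$ and $\tau$. Their values may change from line to line.

### B. Levers and the Staleness Index

Call a rule or random action *good* if $m(x)=0$ and $g(x)\le E^{\rm opt}+1/V$. A *lever* on $S\subseteq\mathcal N$ is a pair of rules $(x^+,x^-)$ that agree outside $S$ and have a good midpoint. Its *effect* is $u=m(x^+)=-m(x^-)$.

The effects of levers on $S$ form a symmetric compact convex set $U_S$, which increases with $S$. Let $h_S(v)=\max_{u\in U_S}v\cdot u$. This is the rate at which the devices in $S$ can cheaply steer $v\cdot X$ on their own.

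For each $i$, order the devices by their delay from $i$, starting with $i$ itself. Let $S_{ik}$ contain the first $k$ devices, and denote the sorted delays by
$$0=\delta_{i1}\le\dots\le\delta_{iN}<\delta_{i,N+1}=\infty.$$
Write $U_{ik}$ and $h_{ik}$ for $U_{S_{ik}}$ and $h_{S_{ik}}$. Let $\sigma_i(v)^2=\operatorname{Var}(v\cdot a_i(x^0))$. For $L\ge1$, define the *staleness index*
$$\Lambda(L)=\max_{i,k}\ \sup_{v\in\mathbb X,\,|v|=1}\ \min\left\{\frac{L\sigma_i(v)^2}{h_{ik}(v)},\ \sigma_i(v)\sqrt{L\delta_{i,k+1}}\right\},\qquad\bar\Lambda=1+\Lambda(1).\tag3$$
Directions with $\sigma_i(v)=0$ contribute zero.

To interpret (3), consider $n\le\delta_{i,k+1}$ slots. Device $i$ generates a fluctuation of size $\sigma_i\sqrt n$, and the devices that hear of it in time can remove about $nh_{ik}$. The minimum in (3), with $L=1$, is the order of the largest remainder.

The next lemma shows that levers also bound the slot-by-slot difference between near-optimal actions.

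**Lemma 1.** *Let $|v|=1$. For random feasible actions $x,x'$ at the same state, put $\Delta=v\cdot\sum_{l\in S}(a_l(x)-a_l(x'))$.*

*(a) If $(x+x')/2$ is good, then $\mathbb E|\Delta|\le2h_S(v)$.*

*(b) In all cases, $\mathbb E|\Delta|\le CVh_S(v)$.*

*(c) We have $\sigma_i(v)^2\le CVh_{i1}(v)$ and $h_{\mathcal N}(v)\ge c/V$.*

*Proof.* (a) On $S$, set $(x^+,x^-)=(x,x')$ if $\Delta\ge0$, and $(x',x)$ otherwise. Outside $S$, let both equal the midpoint. The midpoint is unchanged, so conditioning gives a lever. Its effect $u$ satisfies $2v\cdot u=\mathbb E|\Delta|$.

(b) Let $\gamma=r_0/(r_0+\Theta)$ and $w=1/(\Theta V)$. By Assumption 1, some rule $\chi$ satisfies $\gamma m((x+x')/2)+(1-\gamma)m(\chi)=0$. Apply (a) to
$$(1-w)x^0+w\big(\gamma x+(1-\gamma)\chi\big)$$
and to the same mixture with $x'$. Their midpoint is good, so $w\gamma\,\mathbb E|\Delta|\le2h_S(v)$.

(c) Under $x'$, let device $i$ allocate and pad nothing. Let $x''$ differ from $x'$ only by padding $Q_i^{(i)}$ by $A_i$. Then
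$$a_i(x^0)=[a_i(x^0)-a_i(x')]+[a_i(x'')-a_i(x')].$$
By (b), $\sigma_i(v)^2\le\Theta\,\mathbb E|v\cdot a_i(x^0)|\le CVh_{i1}(v)$. For the second claim, apply (b) to rules with means $\pm r_0v$. ∎

### C. Lower Bound

**Theorem 1.** *If $\omega_1(t),\dots,\omega_N(t)$ are independent, then*
$$B^*(V,\tau)\ge\frac{\Lambda(1)-64\Theta}{512}.$$

*Proof.* Take an admissible policy with gap at most $1/V$ and $B=\overline{\|X\|_1}<\infty$. Fix $i$, $k$ and a unit vector $v$. Write $S=S_{ik}$, $\sigma=\sigma_i(v)$, $h=h_{ik}(v)$ and
$$\gamma=\min\{\sigma^2/h,\ \sigma\sqrt{\delta_{i,k+1}}\}.$$
It suffices to prove $B\ge\gamma/512$ when $\gamma>64\Theta$.

Assign all shortfalls to device $i$, as in (F1). Let $a_l(t)$ be the resulting increments, and let $a_l^0(t)$ be those of $x^0$ at the same states. Put $\Delta(t)=v\cdot\sum_{l\in S}(a_l(t)-a_l^0(t))$.

Perform the exchange of Lemma 1(a) at a uniformly random slot in $[0,T)$. The midpoint has mean increment $\mathbb EX(T)/(2T)\to0$ and energy at most $E^{\rm opt}+1/(2V)+o(1)$. By compactness, every limit of the means of these pairs belongs to a lever on $S$. Hence
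$$\overline{|\Delta|}\le2h.\tag4$$

Choose $n=\lfloor(\gamma/(16\sigma))^2\rfloor$. Since $\sigma\le\Theta$,
$$1\le n\le\delta_{i,k+1},\qquad\sigma\sqrt n\ge\gamma/32\ge2\Theta,\qquad2nh\le\sigma\sqrt n/8.$$
Summing over the window $t\le t'<t+n$, write
$$v\cdot(X(t+n)-X(t))=M+J+\sum_{t'}\Delta(t'),\qquad M=\sum_{t'}v\cdot\big(a_i^0(t')-m_i(x^0)\big).$$
The term $J$ consists of a constant, the increments $a_l^0$ for $l\in S\setminus\{i\}$, and the increments $a_l$ for $l\notin S$. None of these depends on the states of $i$ in the window, because $n\le\delta_{i,k+1}$. Thus $J$ is independent of $M$.

Let $M'$ be an independent copy of $M$. The triangle and Jensen inequalities give
$$\mathbb E|M+J|\ge\tfrac12\mathbb E|M-M'|\ge\tfrac12\mathbb E|M|.$$
Also $\mathbb EM^4\le3n^2\sigma^4+4\Theta^2n\sigma^2\le4n^2\sigma^4$. Hölder's inequality therefore yields
$$\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}\ge\sigma\sqrt n/2.$$
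Averaging over $t$ and using (4), we obtain $2B\ge\sigma\sqrt n/4-2nh\ge\gamma/256$. ∎

## IV. DISTRIBUTED ONLINE OPTIMIZATION UNDER ARBITRARY DELAYS

Each device records its own fluctuations in a ledger and orders corrections from nearby and distant devices. An order is deducted from the ledger when it is issued, as in Smith's compensation of dead time [15]. The direction of an order depends on the sign of the ledger, following the buffer-partitioning idea of [3], [4]. The main task is to divide the corrections among devices that respond with different delays.

### A. Distributed Online Operations

*1) Planning:* A *plan* is computed from nominal statistics, which may be exact or empirical. All levers, means and variances in this step refer to those statistics.

Let $\eta_0$ be the largest number such that some rule $x^{\rm dr}$ has mean increment $-\eta_0\mathbf 1$, and put $\eta=\eta_0/V$. For $\Gamma\in\{1,2,4,\dots\}$, form the Minkowski sum
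$$W_i=\sum_{k=1}^N\big(U_{ik}\cap\{u:\delta_{ik}|u|\le\Gamma\}\big).\tag5$$
The intersections limit the amount that has been ordered but not yet executed.

The set $W_i$ is a symmetric convex body. By John's theorem, there is a centered ellipsoid $\mathcal E_i$ with $\mathcal E_i\subseteq W_i\subseteq2\nu\mathcal E_i$, and one can be found by convex programming [16]. Let its principal semi-axes be $r_{ij}e_{ij}$, $j=1,\dots,\nu$, where the $e_{ij}$ are orthonormal. Writing $h_{W_i}$ for the support function of $W_i$, we have
$$h_{W_i}(e_{ij})\le2\nu r_{ij},\qquad r_{ij}e_{ij}=\sum_ku_{ijk},\qquad\delta_{ik}|u_{ijk}|\le\Gamma.\tag6$$
Here $u_{ijk}$ is the effect of a lever $(x^+_{ijk},x^-_{ijk})$ on $S_{ik}$.

The *components* of the plan are the rules
$$z^\pm_{ijk}=x^{\rm dr}/V+(1-1/V)x^\pm_{ijk}.$$
Put $\kappa=(1-1/V)/(N^2\nu)$ and, with $z$ ranging over all components,
$$\beta=\max\Big\{\Theta,\ \max_{i,j,z}\frac{\operatorname{Var}(e_{ij}\cdot a_i(z))}{\kappa r_{ij}}\Big\},\qquad\Psi=\Gamma+\beta\log(e+V/\beta).$$
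Choose $\Gamma$ to minimize $\Psi$. The search is finite because $\Psi\ge\Gamma$. Finally, set $\mu_{ij}=\min\{\kappa r_{ij},\Theta^2/\beta\}$.

*2) Decisions in Each Slot:* Device $i$ keeps ledger entries $y_{ij}(t)$ and broadcasts their signs. Define
$$\theta_{ij}(t)=-\frac{\mu_{ij}}{\kappa r_{ij}}\operatorname{sgn}y_{ij}(t)\in[-1,1],$$
with $\theta_{ij}=0$ before the plan starts. In slot $t$, the network uses the rule
$$x(t)=\frac1{N^2\nu}\sum_{i,j,k}\left[\frac{1+\theta_{ij}(t-\delta_{ik})}2z^+_{ijk}+\frac{1-\theta_{ij}(t-\delta_{ik})}2z^-_{ijk}\right].\tag7$$
With $\hat m_i$ denoting nominal means, device $i$ then updates
$$y_{ij}(t+1)=y_{ij}(t)-\mu_{ij}\operatorname{sgn}y_{ij}(t)+e_{ij}\cdot\big(a_i(t)-\hat m_i(x(t))\big).\tag8$$

Rule (7) is feasible because it is a convex combination. A device in $S_{ik}$ receives $\theta_{ij}(t-\delta_{ik})$ in time. A device outside $S_{ik}$ does not need it, since the two components agree there. Each device can thus evaluate its part of (7) and (8). By induction and the triangle inequality for $\tau$, the policy is $\tau$-admissible.

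*3) Learning:* Given $n$ past states, divide the range of each $\epsilon_{ij}$ into bins of width $n^{-1/8}$. A *binned rule* uses constant padding, fixed shares of $F_i$, and shares of $C_{ij}$ that depend only on the bin of $\epsilon_{ij}$. Binned rules form a polytope. The *empirical plan* is obtained from step 1 using binned rules and the empirical distribution.

> **Algorithm 1.** In epoch $q=1,2,\dots$, which occupies the slots $q!\le t<(q+1)!$:
>
> 1. Allocate nothing for the first $\delta$ slots, or for the whole epoch if it is shorter. Meanwhile, broadcast the empirical moments and cumulative help records of the first $q!$ slots.
> 2. Compute the empirical plan at every device by the same deterministic procedure. If Assumption 1 fails for the empirical model, remain idle.
> 3. Set $y_{1j}=e_{1j}\cdot(0,0,Z)$ for all $j$, and set all other ledger entries to zero.
> 4. Apply (7) and (8) until the epoch ends.

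*Remark:* Apart from planning, each device broadcasts $\nu$ signs and performs $O(N^6)$ arithmetic operations per slot. Planning occurs $o(\log T)$ times in $T$ slots.

### B. Performance Analysis

We first show that the separate conditions in (3) control the combined set (5).

**Lemma 2.** *Let $U_1\subseteq\dots\subseteq U_N$ be nonempty symmetric compact convex sets with support functions $h_k$. Let $0=\delta_1\le\dots\le\delta_N<\delta_{N+1}=\infty$ and $B>0$. Suppose that a seminorm $\phi$ satisfies*
$$\phi(v)^2\le B|v|h_k(v)+B^2|v|^2/\delta_{k+1}\tag9$$
*for all $v$ and all $k$ with $\delta_{k+1}>0$. Put $W=\sum_k(U_k\cap\{u:\delta_k|u|\le B\})$. Then $\phi(v)^2\le8N^2B\,h_W(v)$ for every unit vector $v$.*

*Proof.* Put $H=h_W(v)$. The support function of the intersection of $U_k$ with a centered ball is the infimal convolution of their support functions, and the infimum is attained. Hence there are vectors $v_k$ with
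$$h_k(v_k)\le H,\qquad|v-v_k|\le H\delta_k/B.$$
When $\delta_k=0$, we take $v_k=v$.

Let $k^*\le N$ be the last index with $H\delta_k\le B$. For $k<k^*$, the vector $y=v_k-v_{k+1}$ satisfies
$$h_k(y)\le2H,\qquad|y|\le2H\delta_{k+1}/B\le2.$$
Either $y=0$ or (9) applies, so $\phi(y)^2\le8BH$. Moreover, $|v_{k^*}|\le2$ and $B/\delta_{k^*+1}\le H$, which gives $\phi(v_{k^*})^2\le6BH$. The vector $v=v_1$ is the sum of these at most $N$ vectors. The triangle inequality for $\phi$ completes the proof. ∎

Call a pair $(B,L)$ *sufficient* if
$$B\ge L+\Lambda(L),\qquad L\ge\max\{1,\log(V/B)\}.\tag{10}$$

**Lemma 3.** *With exact statistics, every component $z$ and unit vector $v$ satisfy*
$$R(z)\le C/V,\qquad\operatorname{Var}(v\cdot a_i(z))\le2\sigma_i(v)^2+Ch_{i1}(v).\tag{11}$$
*Moreover, $\Psi\le CB$ for every sufficient pair $(B,L)$.*

*Proof.* The function $R$ is affine, nonnegative and bounded. For a lever, $R(x^+)+R(x^-)\le2/V$. This gives the first bound.

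Let $\bar x$ be the midpoint of the lever that defines $z$. Apply Lemma 1(a) with $S=\{i\}$ to $(x^+,x^-)$ and to $(\bar x,x^0)$. This gives
$$\mathbb E|v\cdot(a_i(x^\pm)-a_i(x^0))|\le3h_{i1}(v).$$
By Lemma 1(b), mixing in any rule with weight $1/V$ adds at most $Ch_{i1}(v)$. Since $|a_i(z)-a_i(x^0)|\le2\Theta$, the second moment of $v\cdot(a_i(z)-a_i(x^0))$ is also at most $Ch_{i1}(v)$. This proves (11).

Now take $\Gamma\in[B,2B]$. By (3) and (10), the seminorm $\sqrt L\sigma_i$ satisfies (9). Lemma 2, the inclusion $U_{i1}\subseteq W_i$ and (6) give
$$\operatorname{Var}(e_{ij}\cdot a_i(z))\le C(B/L+1)r_{ij}.$$
Hence $\beta\le CB/L$. The function $\beta\log(e+V/\beta)$ is increasing, and $V/B\le e^L$. Therefore
$$\Psi\le2B+C(B/L)\log(e+Le^L)\le CB.\qquad∎$$

Call a plan *reliable* if, for all $i,j$ and every convex combination $x$ of its components,
$$
\begin{gathered}
|\hat m_i(x)-m_i(x)|\le\mu_{ij}/2,\qquad\mathbb E\big(e_{ij}\cdot(a_i(x)-\hat m_i(x))\big)^2\le2\beta\mu_{ij},\\
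R(x)\le C/V,\qquad c/V\le\eta\le C/V,\qquad\mu_{ij}\ge1/K,\qquad\Psi\le K.
\end{gathered}\tag{12}
$$

**Lemma 4.** *Run a reliable plan from any state $X(0)$, with ledgers initialized as in Algorithm 1. For $t\ge K(1+|X(0)|)$,*
$$\mathbb E\|X(t)\|_1\le C\Psi,\qquad\mathbb E|X(t)|^2\le K.$$
*For every $T$,*
$$\sum_{t<T}\mathbb EE(t)\le T(E^{\rm opt}+C/V)+K(1+|X(0)|).$$

*Proof.* See Appendix A. ∎

**Lemma 5.** *Fix $V$, $\tau$ and a sufficient pair $(B,L)$. For all large $n$, with probability at least $1-\exp(-n^{1/4})$, the empirical plan exists, is reliable and has $\Psi\le CB$. The constants do not depend on $n$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Under Assumption 1, for every $V\ge2$ and every delay matrix $\tau$, Algorithm 1 satisfies*
$$\overline E\le E^{\rm opt}+C/V,\qquad\overline{\|X\|_1}\le CB$$
*for every sufficient pair $(B,L)$. The constant $C$ does not depend on $V$ or $\tau$. Independence between devices is not required.*

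*Proof.* Say that epoch $q$ *fails* if the event of Lemma 5 fails for $n=q!$. Since $|X(t)|\le\Theta t$, failed epochs contribute at most
$$K+C\sum_q((q+1)!)^2\exp(-(q!)^{1/4})<\infty$$
to the expected sums of $\|X(t)\|_1$ and $E(t)$.

Let $X_q$ be the state at the end of the idle period of epoch $q$. Then $|X_q|\le\Theta(q!+\delta)$, while the plan runs for $q\cdot q!-\delta$ slots. For large $q$, this duration exceeds $K(1+|X_q|)$. Apply Lemma 4 conditionally on the past. Together with the failure probability, its second-moment bound gives $\sup_q\mathbb E|X_q|^2<\infty$.

In an epoch that does not fail, the idle slots and the first $K(1+|X_q|)$ active slots contribute at most $K(1+|X_q|)^2$ to the sum of $\|X(t)\|_1$. This has bounded expectation, and so does the additive energy term in Lemma 4. Only $o(T)$ epochs begin before $T$, so these terms vanish in the time average. Lemmas 4 and 5 bound the remaining terms. ∎

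We can now state the main result.

**Theorem 3.** *Under Assumption 1, for every $V\ge2$ and every $\tau$,*
$$B^*(V,\tau)\le C\,\bar\Lambda\log(e+V/\bar\Lambda).$$
*If the devices have independent states, then also*
$$B^*(V,\tau)\ge\bar\Lambda/512-C.$$

*Proof.* Let $V'=C_0V$, where $C_0\ge1$ is the constant in the energy bound of Theorem 2. Mix each side of a lever with $x^0$, giving the lever weight $1/C_0$. The result is a lever for $V'$. Passing from $V$ to $V'$ therefore multiplies $\Lambda(L)$ by at most $C_0$.

If $(B,L)$ is sufficient for $V$, then $(C_0B,L)$ is sufficient for $V'$. Running Algorithm 1 with $V'$ gives
$$B^*(V,\tau)\le CB\quad\text{for every sufficient pair }(B,L).\tag{13}$$
Since $\Lambda(L)\le L\Lambda(1)$, the choice $L=\log(e+V/\bar\Lambda)$ and $B=L\bar\Lambda$ is sufficient. The lower bound is Theorem 1. ∎

For finite state spaces, the index reduces to a single delay. Let $U_S^0$ be the set of effects of levers on $S$ whose midpoint is exactly optimal. Let $k_i$ be the first $k$ such that $a_i(x^0)-m_i(x^0)$ lies almost surely in the span of $U^0_{S_{ik}}$. Put $k_i=N+1$ if there is no such $k$, and let $\delta^*=\max_i\delta_{i,k_i}$. Thus $\delta^*$ is the time needed to reach devices that can absorb all fluctuations for free.

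**Corollary 1.** *The following bounds hold uniformly in $V\ge2$ and $\tau$.*

*(a) $B^*(V,\tau)\le CV$.*

*(b) For independent devices,*
$$B^*(V,\tau)\le C\Big[(1+B^*(V,0))\log V+\sqrt{\delta\log V}\Big].$$

*(c) For independent devices with finitely many states,*
$$c\min\{V,\sqrt{\delta^*}\}-C\le B^*(V,\tau)\le C\min\big\{V,\ \log V+\sqrt{\delta^*\log V}\big\}.$$

*Proof.* (a) Lemma 1(c) gives $\Lambda(1)\le CV$, so $(CV,1)$ is sufficient.

(b) The terms of (3) with $k<N$ are at most $\Theta\sqrt{L\delta}$. The terms with $k=N$ do not depend on $\tau$. By Theorem 1 at $\tau=0$, they are at most $CL(1+B^*(V,0))$. Apply (13) with $L=\max\{1,\log V\}$.

(c) Levers now form a polytope whose right-hand side is affine in $1/V$. Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Hence $h_S^0\le h_S\le h_S^0+C/V$ on unit vectors, where $h_S^0$ is the support function of $U_S^0$.

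For $k\ge k_i$, we have $\sigma_i(v)\le Ch^0_{S_{ik}}(v)$, so the term in (3) is at most $CL$. For $k<k_i$, it is at most $\Theta\sqrt{L\delta^*}$. Together with (13) and (a), this proves the upper bound.

If $k_i>1$, take $k=k_i-1$ and a unit vector $v$ orthogonal to $U^0_{S_{ik}}$ with $\sigma_i(v)>0$. Its term in $\Lambda(1)$ is at least $c\min\{V,\sqrt{\delta_{i,k_i}}\}$. Theorem 1 gives the lower bound. The constants are uniform in $\tau$ because there are finitely many pairs $(i,S)$. ∎

Part (a) removes the factor $1+\delta$ from the guarantee of [1], while bounding the imbalance as well as the queues.

## V. THE EXACT ORDER IN A TWO-DEVICE NETWORK

Consider two devices with $\rho_s=1$, $\xi_s=0$ and $\tau_{12}=\tau_{21}=\delta$. Both links have capacity $2$ and use no energy. Device 1 has $A_1=3/2$, $F_1=3$ and $\epsilon_1=3$. Device 2 has $A_2=0$ and $\epsilon_2=1$, and $F_2$ is uniform on $\{0,2\}$.

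Device 1 can serve its own load with capacity to spare. Small balanced allocations then drain all other queues, so Assumption 1 holds.

**Theorem 4.** *Let $\delta'=\min\{\delta,V^2\}$ and $\ell=\log(e+V/\sqrt{1+\delta'})$. For this network, uniformly in $V\ge2$ and $\delta\ge0$,*
$$c\big(\ell+\sqrt{\delta'\ell}\big)\le B^*(V,\tau)\le C\big(\ell+\sqrt{\delta'\ell}\big).$$

*Proof.* Let $q=Q_1^{(1)}+Q_2^{(1)}$, and let $p$ be the total shortfall of these two queues. Put $\pi=F_2-f_2^{(1)}+p\ge0$. Then
$$q(t+1)=q(t)+\tfrac32-f_1^{(1)}(t)-F_2(t)+\pi(t).\tag{14}$$
Consider a policy with $B=\overline{\|X\|_1}<\infty$. Up to $o(1)$, its expected averages over $T$ slots satisfy $3f_1^{(2)}=f_2^{(1)}$ and $f_1^{(1)}=3/2-f_2^{(1)}+p$. Its average energy is therefore at least
$$3f_1^{(1)}+2f_2^{(1)}=\tfrac72+(1-f_2^{(1)})+3p\ge\tfrac72+\pi.$$
The same calculation applies to rules with $m(x)=0$.

The value $7/2$ is attained by $f_2^{(1)}=F_2$, $b_{12}^{(1)}=1$, $f_1^{(1)}=1/2$ and $f_1^{(2)}=1/3$, with $Q_1^{(2)}$ padded by $1/3$. Take this rule as $x^0$. A gap of at most $1/V$ then implies $\overline\pi\le1/V$.

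*Upper bound.* Device 1 has no fluctuations. Those of device 2 equal $(F_2-1)\chi$, where $\chi$ has entries $-1,1,-1$ on $Q_2^{(1)},Z_1,Z_2$ and is zero elsewhere.

Change $b_{12}^{(1)}$ by $-w$, $f_1^{(1)}$ by $w$, and both $f_1^{(2)}$ and its padding by $-w/3$. The choices $w=\pm1/2$ form a lever with effect $\chi/2$. Hence $h_{\mathcal N}\ge\sigma_2/2$ and $\Lambda(L)\le C(L+\sqrt{L\delta})$. For $\delta\le V^2$, apply (13) with $L=\ell$. For larger $\delta$, use Corollary 1(a).

*Lower bound.* Note that $B\ge3/2$. With probability $2^{-n}$, independently of $q(t)$, we have $F_2=2$ throughout $[t,t+n)$. On that event, (14) gives $\sum\pi\ge n/2-q(t)$. Averaging over $t$ yields $n/V\ge2^{-n}(n/2-B)$. Taking $n=\lceil4B\rceil$ gives
$$B\ge c\log V\ge c\ell.\tag{15}$$

Next let $1\le n\le\delta$. Over the same window, put
$$M_n=\sum(F_2-1),\qquad J=q(t)+\sum\big(\tfrac12-f_1^{(1)}\big).$$
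These variables are independent, and $q(t+n)=J-M_n+\sum\pi$. Thus $\mathbb EJ\le\mathbb Eq(t+n)$ and $\sum\pi\ge(M_n-J)^+$. Jensen's inequality and time averaging give
$$n/V\ge\mathbb E(M_n-B)^+.$$
The sum $M_n$ is a simple random walk. By Stirling's formula, there is an absolute $c_0\in(0,1)$ such that
$$\mathbb E(M_n-B)^+\ge c_0\sqrt n\,e^{-B^2/(c_0n)}\quad\text{whenever }0\le B\le n/2.$$

Take $n=\lfloor c_0^2\delta'/36\rfloor$. If $n=0$, then $\delta'$ is bounded and (15) suffices. Otherwise $n\ge c\delta'$. If $B>n/2$, then (15) gives $B^2\ge cn\ell$. If $B\le n/2$, then
$$e^{B^2/(c_0n)}\ge c_0V/\sqrt n\ge6V/\sqrt{\delta'}\ge e^\ell,$$
and again $B^2\ge cn\ell$. Combining this with (15) completes the proof. ∎

At $\delta=0$, this network has $\bar\Lambda=O(1)$, while $B^*$ is of order $\log V$. The logarithm in Theorem 3 therefore cannot be dropped. At $\delta=V$, the optimum is of order $\sqrt{V\log V}$, whereas [1] certifies $O(V^2)$. For $\delta\ge V^2$, it is of order $V$, so Corollary 1(a) is also tight.

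## VI. CONCLUSION

For i.i.d. fog networks with independent devices and a Slater-type condition, the staleness index determines the least backlog plus imbalance up to a logarithmic factor and an additive constant. A distributed algorithm attains the upper bound without knowing the state distribution, and this bound remains $O(V)$ however old the information is.

Open questions include the exact order for every network, the best dependence on $N$, and the length of the transient. As in [1], selfishness enters through the tit-for-tat constraint, and strategic misreporting is not addressed.

## APPENDIX A: PROOF OF LEMMA 4

*Ledgers.* Fix $i,j$ and omit these subscripts. Let $\Delta=y(t+1)-y(t)$ and $\alpha=1/(24\beta)$. We have $\mu\le\Theta\le\beta$ and $|\Delta|\le3\Theta$.

The rule $x(t)$ is determined before $\omega(t)$ is drawn. Conditionally on the past, (12) therefore gives
$$|\mathbb E\Delta+\mu\operatorname{sgn}y|\le\mu/2,\qquad\mathbb E\Delta^2\le6\beta\mu.$$
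Since $\alpha|\Delta|\le1/8$, Taylor's formula yields
$$\cosh(\alpha(y+\Delta))\le\cosh\alpha y+\alpha\Delta\sinh\alpha y+\alpha^2\Delta^2\cosh\alpha y.$$
Using $|\sinh|\ge\cosh-1$, the conditional mean of the right-hand side is at most $(1-\alpha\mu/4)\cosh\alpha y+\alpha\mu/2$. Hence
$$\mathbb E\cosh\alpha y(t)\le2+e^{\alpha|y(0)|-\alpha\mu t/4}.\tag{16}$$
This is at most $3$ for $t\ge t_1:=\lceil4|Z(0)|/\min_{i,j}\mu_{ij}\rceil$. For all $t$, it implies $\mathbb E|y(t)|\le|y(0)|+C\beta$.

*Orders in transit.* Define
$$Y(t)=\sum_{i,j}y_{ij}(t)e_{ij},\qquad G(t)=(0,0,Z(0))+\sum_{t'<t}\Big(\sum_ia_i(t')+\eta\mathbf 1\Big).$$
By (7),
$$\sum_i\hat m_i(x(t))=-\eta\mathbf 1+\kappa\sum_{i,j,k}\theta_{ij}(t-\delta_{ik})u_{ijk}.$$
Summing (8) and using (6) gives
$$Y(t)-G(t)=\kappa\sum_{i,j,k}u_{ijk}\sum_{t'=t-\delta_{ik}}^{t-1}\theta_{ij}(t'),\qquad\text{so}\quad|Y(t)-G(t)|\le\Gamma.\tag{17}$$

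*A maximal inequality.* The increments of $Y$ are bounded by $C$. Their conditional means are bounded by $C/\beta$, because $\mu_{ij}\le\Theta^2/\beta$.

Consider a block of at most $\lceil\beta^2\rceil$ slots that starts at or after $t_1$. Its accumulated drift is at most $C\beta$. By the maximal Azuma–Hoeffding inequality, the maximum of its martingale part has a sub-Gaussian tail of scale $C\beta$. Together with (16) and Hölder's inequality, this gives a constant $C_1$ such that
$$\mathbb E\exp\Big(\max_{\rm block}|Y|/(C_1\beta)\Big)\le C.$$

Let
$$\Xi=\max_{t_1\le t'\le t}\big\{|Y(t')|-\eta(t-t')/2\big\}\ge|Y(t)|.$$
Cover $[t_1,t]$ by blocks of length $\lceil\beta^2\rceil$ counted backward from $t$, truncating the last one. Then
$$\mathbb Ee^{\Xi/(C_1\beta)}\le C\sum_{b\ge0}e^{-b\eta\beta/(2C_1)}\le C(1+V/\beta).$$
Consequently, $\mathbb E\Xi\le C\beta\log(e+V/\beta)$ and $\mathbb E\Xi^2\le K$.

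*Backlog and imbalance.* Iterating (F2) from $t_1$ bounds a queue coordinate $X_c(t)$ by the larger of
$$X_c(t_1)+G_c(t)-G_c(t_1)-\eta(t-t_1)$$
and
$$\Theta+\max_{t_1<t'\le t}\{G_c(t)-G_c(t')-\eta(t-t')\}.$$
For $t\ge K(1+|X(0)|)$, we have $X_c(t_1)\le|X(0)|+\Theta t_1\le\eta(t-t_1)/2$. By (17), it follows that $X_c(t)\le\Theta+2\Gamma+2\Xi$.

The $Z$ coordinates of $G(t)$ equal $Z(t)$, so $|Z(t)|\le\Gamma+\Xi$. Both moment bounds follow.

*Energy.* By (2) and (12),
$$\mathbb EE(t)+\lambda\cdot\mathbb E\sum_ia_i(t)\le E^{\rm opt}+C/V.$$
Sum over $t<T$ and substitute $\sum_{t<T}\sum_ia_i(t)=G(T)-G(0)-\eta T\mathbf 1$. We have $\eta\le C/V$, while (16) and (17) give $\mathbb E|G(T)|\le K(1+|X(0)|)$. This proves the energy bound. ∎

## APPENDIX B: PROOF OF LEMMA 5

Hats denote empirical quantities. Here $o(1)$ denotes an error of at most $Kn^{-1/12}$, uniformly over rules and unit vectors.

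*Estimation.* Under a binned rule, the energy and increment of device $i$ are linear combinations, with bounded coefficients, of the $O(n^{1/8})$ bounded variables
$$1,\quad A_i,\quad F_i,\quad C_{ij}1_{\rm bin},\quad C_{ij}\epsilon_{ij}1_{\rm bin}.$$
Apply Hoeffding's inequality to these variables and their pairwise products. All their empirical means are accurate to $n^{-1/3}$, except with probability at most $Cn^{1/4}e^{-cn^{1/3}}$. For large $n$, this is at most $\exp(-n^{1/4})$. Outside that event, the means and variances of all binned rules are accurate to $o(1)$.

Any rule can be binned, device by device. Replace a link allocation $b$ in each bin by the share $\mathbb E[b1_{\rm bin}]/\mathbb E[C_{ij}1_{\rm bin}]$, with $0/0=0$. Average the CPU shares and the padding in the same way. Mean flows are preserved, and mean energies change by $O(n^{-1/8})$.

*Transfer of levers.* The attainable means of the true and empirical models are therefore within $o(1)$ of each other. By convexity, the empirical model satisfies Assumption 1 with radius $r_0/2$. In particular, $c/V\le\eta\le C/V$.

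In either model, a mean increment of size $o(1)$ can be canceled by mixing in another rule with weight $o(1)$. Hence $\hat E^{\rm opt}=E^{\rm opt}+o(1)$.

Take a lever of one model and view it in the other, after binning if necessary. Its midpoint violates the two conditions for being good by $o(1)$. Mix both sides with a common rule, with weight $o(1)$, to restore zero mean increment. Then mix both with an optimal rule, with weight $V\cdot o(1)=o(1)$, to restore the energy bound. The result is a lever on the same set of devices.

It follows that $\hat h_S=h_S+o(1)$ on unit vectors. Moreover, each side of an empirical lever is pointwise within $o(1)$ of a side of a true lever. The proof of (11) allows any rule in place of $x^{\rm dr}$. Thus (11) holds up to $o(1)$ for the empirical components, with either true or empirical variances.

*Size of the plan.* By Lemma 1(c), $\hat h_{\mathcal N}\ge h_{\mathcal N}/2\ge c/V$ for large $n$. For every $\Gamma\ge1$, the set $\hat W_i$ thus contains a ball of radius $1/K$. This gives $r_{ij}\ge1/K$, $\beta\le K$ and $\mu_{ij}\ge1/K$. The choice $\Gamma=1$ shows that $\Psi\le K$.

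The seminorm $\sqrt L\sigma_i$ satisfies (9) for the empirical sets, with $2B$ in place of $B$. For $k<N$, the $o(1)$ error is absorbed by the term $B^2/\delta_{i,k+1}$. For $k=N$, we use $h_{\mathcal N}\le2\hat h_{\mathcal N}$.

Since $r_{ij}\ge1/K$ absorbs the remaining errors, the last paragraph of the proof of Lemma 3 applies with $\Gamma\in[2B,4B]$. It gives $\Psi\le CB$.

*Reliability.* Variance is convex. For every convex combination $x$ of the components, the empirical variance of $e_{ij}\cdot a_i(x)$ is therefore at most
$$\min\{\beta\kappa r_{ij},\Theta^2\}=\beta\mu_{ij}.$$
The errors in means and variances are $o(1)$, whereas $\mu_{ij}\ge1/K$. This proves the first line of (12) for large $n$. The second line follows from (11) and the bounds above. ∎
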